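\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\herm}{\mathsf{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\real}{Re}

\begin{document}
\begin{frontmatter}
\title{Polarimetric phase retrieval:\\ two modes remove all spurious minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wirtinger flow for polarimetric phase retrieval is known to stall in experiments unless it is carefully initialized.
We ask what happens when the unknown light is allowed to be partially polarized, that is, when the same least-squares loss is minimized over incoherent mixtures of several signals, or modes.
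With one mode, an open set of uniquely recoverable signals of length $N$ has at least $2^{N-1}-1$ spurious local minima.
With two modes, we prove that every second-order critical point is a global minimum.
This holds for every signal, every set of frequencies and every family of polarizers, and more generally for all data that come from a positive semidefinite matrix at each frequency.
Under the usual sampling conditions, gradient descent therefore recovers every uniquely recoverable signal from almost every starting point.
The result is specific to polarization: for signals with three components, spurious local minima can survive with as many as $N-1$ modes.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A one-dimensional signal of length $N$ is in general not determined by its Fourier magnitudes, since each root of its generating polynomial can be reflected in the unit circle.
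Polarization removes this obstacle.
Polarized light has two components, and their spectra, together with the interference between them, determine almost every signal \cite{raz,jh}.
Flamant, Usevich, Clausel and Brie \cite{fucb} formulated this as \emph{polarimetric phase retrieval} (PPR), with an arbitrary family of polarizers.
They described all solutions in terms of the common roots of the two components; see also \cite{ufcb}.
For coprime components, recovery is possible by greatest common divisor computations \cite{fucb} or by a semidefinite program (SDP) with $O(N^2)$ unknowns \cite{jh}.

The most accurate method at high signal-to-noise ratio in \cite{fucb} is Wirtinger flow \cite{cls}, that is, gradient descent on the least-squares loss.
However, it fails there from spectral and random initial points, even with little or no noise, and local minima are suggested as the cause \cite[Sections 6.1--6.2]{fucb}.
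The loss is minimized over \emph{fully} polarized light, although polarizers measure partially polarized light just as well.
This raises the following question: \emph{do the local minima disappear if the iterates may be partially polarized, and how many incoherent modes does this take?}

Fitting several modes is established practice in diffraction imaging \cite{tm}, and in optimization it is the Burer--Monteiro factorization of the SDP \cite{bm}.
The existing guarantees do not answer the question.
For generic SDPs they require a number of modes of the order of the square root of the number of constraints \cite{bvb}.
In phase retrieval, benign landscapes are known for random measurements: with one mode for sufficiently many Gaussian measurements \cite{sqw}, with $O(\log N)$ modes for $O(N)$ sub-Gaussian measurements \cite{mcrae}, and with $O(\log^5N)$ modes for random masks \cite{cjwx}.
The closest deterministic result is due to Legat, Yuan and Parrilo \cite{lyp}.
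They showed that fitting a nonnegative univariate polynomial by two real squares has no spurious second-order critical points, which corresponds to one mode with one component.
Blekherman, Sinn, Velasco and Zhang \cite{bsvz} then showed that this does not extend to real $2\times2$ matrix polynomials.
For suitable targets, spurious local minima occur on the boundary of the cone of positive semidefinite matrix polynomials, and their positive results for this case concern its interior.
Noiseless PPR data have rank one at every frequency, so they are not generic and they lie on that boundary.

We show that two modes nevertheless always suffice for PPR (Theorem~\ref{thm:main}).
Nothing is assumed about the signal, the frequencies or the polarizers.
The main step concerns fully polarized critical points, which lie on the boundary.
We test such a point against its eight mirror images on the Poincar\'e sphere, and combine the resulting inequalities through the Lorentz geometry of Stokes parameters.
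Two further results show that the theorem is sharp.
One mode leaves exponentially many spurious minima (Proposition~\ref{prop:one}).
With three components instead of two, no number of modes independent of $N$ is enough (Theorem~\ref{thm:three}).

Section~\ref{sec:model} sets up the multimode model and treats the case of one mode.
Section~\ref{sec:landscape} proves the main theorem, and Section~\ref{sec:solving} derives its consequences for reconstruction.
Section~\ref{sec:three} deals with three components, and Section~\ref{sec:conclusion} concludes.
Two proofs are deferred to the appendices.

\section{Multimode polarimetric model}\label{sec:model}

\subsection{General formulation}

Put $n=N-1$ and let $\T$ be the unit circle.
A signal of length $N$ with $K$ components is identified with its generating polynomial $X\in\C_{\le n}[z]^K$.
We take $K=2$ unless stated otherwise.
Given frequencies $z_m=e^{-2\pi\jmath m/M}$, $0\le m<M$, and nonzero vectors $b_0,\dots,b_{P-1}\in\C^K$ (the polarizers), the noiseless measurements are
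\begin{equation}\label{eq:ppr}
y_{m,p}=|b_p^\top X(z_m)|^2 .
\end{equation}
For a Hermitian matrix $H$, let $\cP(H)=(b_p^\top H\overline{b_p})_p\in\R^P$.
Then \eqref{eq:ppr} reads $y_m=\cP(X(z_m)X(z_m)^\herm)$.
The standing conditions of \cite{fucb} are
\begin{equation}\tag{$\mathcal S$}\label{eq:S}
\cP\text{ is injective}\quad\text{and}\quad M\ge 2N-1 .
\end{equation}
Under \eqref{eq:S}, the data determine $XX^\herm$ on $\T$.
A signal $X\neq0$ then has finitely many solutions up to a global phase.
It is \emph{uniquely recoverable} if and only if all roots of $\gcd(X_1,X_2)$ lie on $\T$, where vanishing leading coefficients count as roots at infinity \cite[Theorems 2 and 3]{fucb}.

An $r$-mode signal is a matrix polynomial $U=[u_1,\dots,u_r]\in\C_{\le n}[z]^{K\times r}$.
The intensities of incoherent modes add, so its loss for data $y\in\R^{M\times P}$ is
\begin{equation}\label{eq:loss}
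F_r(U)=\frac12\sum_{m,p}\Big(\sum_{j=1}^r|b_p^\top u_j(z_m)|^2-y_{m,p}\Big)^2
=\frac12\sum_m\big\|\cP\big(U(z_m)U(z_m)^\herm\big)-y_m\big\|^2 .
\end{equation}
The Wirtinger flow objective of \cite[Section 5.2]{fucb} is $F_1$.

We regard $F_r$ as a function of the real and imaginary parts of the coefficients.
A \emph{second-order critical point} has zero gradient and positive semidefinite Hessian.
A local minimizer is \emph{spurious} if it is not global.
We call $U$ \emph{optimal} if $F_r(U)\le F_{r'}(U')$ for all $r'$ and all $U'$.
Equivalently, the sum of the outer products of the coefficient vectors of the $u_j$ solves the SDP of \cite[Section 5.1]{fucb} without regularization.
The \emph{rank} of $U$ is its rank over the field of rational functions.
Thus rank one means that the light is fully polarized at every frequency.

\subsection{Physical data and Stokes parameters}

We call the data \emph{physical} if
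\begin{equation}\label{eq:physical}
y_m=\cP(T_m)\quad\text{with}\quad T_m\succeq0,\qquad m=0,\dots,M-1 .
\end{equation}
No relation between different frequencies is required.
Noiseless data are physical.
So are noisy data after they have been fitted, frequency by frequency, by positive semidefinite matrices, as is done in \cite[Section 4.1]{fucb}.

The Stokes parameters of a $2\times2$ Hermitian matrix are defined by $H=\frac12\sum_{i=0}^3S_i(H)\sigma_i$, where
\[
\sigma_0=\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad
\sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
\sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\sigma_3=\begin{bmatrix}0&\jmath\\-\jmath&0\end{bmatrix}.
\]
The Lorentz form $[H,H']=S_0(H)S_0(H')-\sum_{i=1}^3S_i(H)S_i(H')$ satisfies
\begin{equation}\label{eq:lorentz}
[H,H]=4\det H,\qquad [H,H']\ge0\quad\text{if }H,H'\succeq0,
\end{equation}
the inequality being Cauchy--Schwarz.
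We need the following normal form, of a kind familiar in polarimetry \cite{go}.

\begin{lemma}\label{lem:normal}
Let $\cQ$ be a positive semidefinite quadratic form on $2\times2$ Hermitian matrices, whose kernel is either zero or spanned by one indefinite matrix.
Then there is $A\in SL_2(\C)$ such that
\[
\cQ(AHA^\herm)=\sum_{i=0}^3\alpha_iS_i(H)^2,\qquad \alpha_0,\alpha_1,\alpha_2>0,\quad\alpha_3\ge0 .
\]
\end{lemma}

\begin{proof}
If $\cQ$ is definite, simultaneous diagonalization gives a basis $H_0,\dots,H_3$ that is orthogonal for $\cQ$ and orthonormal, with signs $(+,-,-,-)$, for the Lorentz form.
Otherwise, let $H_3$ span the kernel, with $[H_3,H_3]=-1$, and diagonalize on its Lorentz-orthogonal complement, where $\cQ$ is definite.
After changing the signs of some $H_i$, the map $\sigma_i/2\mapsto H_i$ is a proper orthochronous Lorentz transformation.
Every such transformation has the form $H\mapsto AHA^\herm$ with $A\in SL_2(\C)$.
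\end{proof}

For invertible $A$, the substitution $U=AU'$, $T_m=AT'_mA^\herm$, $b_p'=A^\top b_p$ preserves the loss and \eqref{eq:physical}.
We refer to it as a \emph{change of basis}.

\subsection{Spurious minima with one mode}

An arbitrarily small perturbation makes an ambiguous signal uniquely recoverable.
The other solutions, however, remain as local minima.

\begin{proposition}\label{prop:one}
Assume \eqref{eq:S}, and let $X^0\ne0$ have $\nu$ solutions up to a global phase.
For every uniquely recoverable $X$ close enough to $X^0$, the noiseless loss $F_1$ has at least $\nu-1$ spurious local minimizers, distinct up to a global phase.
\end{proposition}

\begin{proof}
Write $F_1^X$ for the loss with the data of $X$.
The zero set of $F_1^{X^0}$ consists of $\nu$ disjoint phase orbits.
Let $D_1,\dots,D_\nu$ be their closed $\varepsilon$-neighborhoods, with $\varepsilon$ so small that these are disjoint.
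By compactness, $F_1^{X^0}\ge3c>0$ on their boundaries.
For $X$ close to $X^0$ we have $|F_1^X-F_1^{X^0}|<c$ on each $D_i$, so the minimum of $F_1^X$ over $D_i$ is attained in its interior.
The global minimizers of $F_1^X$ form a single phase orbit, which meets at most one of the phase-invariant sets $D_i$.
\end{proof}

\begin{example}\label{ex:one}
Let $N\ge2$ and $X^0=(z^n-\frac12,\,0)^\top$.
Each of the $n$ factors $z-a$ of the first component can be replaced by $1-\bar az$, so $\nu=2^{N-1}$.
Coprime pairs form a dense open set.
Hence a nonempty open set of uniquely recoverable signals has at least $2^{N-1}-1$ spurious local minimizers.
It contains $(z^n-\frac12,\,\varepsilon)^\top$ for small $\varepsilon\ne0$.
\end{example}

\section{Landscape and polynomial formulation}\label{sec:landscape}

Throughout this section, $U$ is a second-order critical point of $F_r$ for physical data.
Condition \eqref{eq:S} is not assumed.
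Sections~\ref{sub:line}--\ref{sub:full} apply to any $K$.

\subsection{From the circle to the real line}\label{sub:line}

Choose $\zeta\in\T$, different from all $z_m$, such that the matrix $U(\zeta)$ has the same rank as $U$.
The map
\[
u(z)\longmapsto (t+\jmath)^n\,u\Big(\zeta\,\frac{t-\jmath}{t+\jmath}\Big)
\]
is a linear bijection from $\C_{\le n}[z]$ to $\Pi_n:=\C_{\le n}[t]$, and the coefficient of $t^n$ in the image is $u(\zeta)$.
The frequencies $z_m$ correspond to real points $t_m$.
We keep the name $U$ for the transformed matrix and replace $T_m$ by $(1+t_m^2)^nT_m$.
Then
\begin{equation}\label{eq:line}
F_r(U)=\frac12\sum_m\omega_m\big\|\cP\big(U(t_m)U(t_m)^\herm-T_m\big)\big\|^2,\qquad \omega_m=(1+t_m^2)^{-2n},
\end{equation}
with $T_m\succeq0$, and \emph{the coefficient of $t^n$ in $U$ has the same rank as $U$}.

For a matrix polynomial $A(t)$, let $\bar A$ be obtained by conjugating its coefficients, and put $A^*=\bar A^\top$.
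Thus $A^*(t)=A(t)^\herm$ for real $t$.
In the variable $z$, the map $u\mapsto\bar u$ is the conjugate reflection of \cite{fucb}, up to a constant phase.

\subsection{The residual form}

Let $\Gamma=UU^*$.
For $K\times K$ matrix polynomials $\Delta$ of degree at most $2n$, define the complex-linear functional
\[
\ell(\Delta)=\sum_{m,p}\omega_m\,\big(b_p^\top(\Gamma(t_m)-T_m)\overline{b_p}\big)\,\big(b_p^\top\Delta(t_m)\overline{b_p}\big),
\]
and, when $\Delta=\Delta^*$, the seminorm $\|\Delta\|^2=\sum_m\omega_m\|\cP(\Delta(t_m))\|^2$.
For any $U'$ with $r'$ columns,
\begin{equation}\label{eq:expand}
F_{r'}(U')-F_r(U)=\ell(\Delta)+\tfrac12\|\Delta\|^2,\qquad\Delta=U'U'^*-UU^* .
\end{equation}
The \emph{residual form} is the Hermitian form $B(v,w)=\ell(vw^*)$ on $\Pi_n^K$.
Its kernel is $\ker B=\{v:B(v,\cdot)=0\}$.
We call $V\in\Pi_n^{K\times r}$ \emph{neutral} if $UV^*+VU^*=0$.
The following conditions are standard; compare \cite{lyp} and \cite[Theorem 1.4]{bsvz}.

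\begin{lemma}\label{lem:conditions}
\begin{enumerate}
\item[(a)] The columns of $U$ lie in $\ker B$. In particular, $\ell(\Gamma)=0$.
\item[(b)] If $V$ is neutral, then $\ell(VV^*)\ge0$. If equality holds, the columns of $V$ lie in $\ker B$.
\item[(c)] If $B\succeq0$, then $U$ is optimal. This is the case if $U$ has a zero column.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:expand}, the terms of first and second order in $F_r(U+V)$ are
\[
2\real\ell(UV^*)\qquad\text{and}\qquad\ell(VV^*)+\tfrac12\|UV^*+VU^*\|^2 .
\]
The first vanishes for all $V$, which gives (a).
The second is a nonnegative real quadratic form, so any vector on which it vanishes lies in its kernel.
For neutral $V$ this means $\real\ell(VW^*)=0$ for all $W$, which gives (b).
If $B\succeq0$, then \eqref{eq:expand} and (a) give $F_{r'}(U')-F_r(U)\ge\sum_jB(u_j',u_j')\ge0$.
Finally, any $V$ supported on a zero column of $U$ is neutral, and (b) then gives $B\succeq0$.
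\end{proof}

When the kernel is large enough, positivity of $B$ can be checked root by root.

\begin{lemma}\label{lem:module}
Let $G\in\Pi_n^{K\times K}$ have an invertible coefficient of $t^n$, and suppose that its columns lie in $\ker B$.
Let $\cM=\C[t]^K/G\,\C[t]^K$, and let $\cM=\bigoplus_a\cM_a$ be its decomposition into generalized eigenspaces of multiplication by $t$.
There is a Hermitian form $\beta$ on $\cM$ that agrees with $B$ on classes of vectors in $\Pi_n^K$, and:
\begin{enumerate}
\item[(a)] $\beta(fv,w)=\beta(v,\bar fw)$ for $f\in\C[t]$, so $\ker\beta$ is a submodule;
\item[(b)] $\beta(\cM_a,\cM_{a'})=0$ unless $a'=\bar a$;
\item[(c)] if $a\in\R$ and $h\in\R[t]$ satisfies $h(a)>0$, there is $\rho\in\R[t]$ such that $\rho^2h$ acts as the identity on $\cM_a$.
\end{enumerate}
Consequently, $B\succeq0$ provided that $\beta\succeq0$ on $\cM_a$ for real $a$, and $\beta(\cM_a,\cM_{\bar a})=0$ for nonreal $a$.
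\end{lemma}

\begin{proof}
By Euclidean division, every class has a representative of degree less than $n$.
The kernel of $\Pi_n^K\to\cM$ is $G\,\C^K\subset\ker B$, so $\beta$ is well defined.
For representatives of degree less than $n$ we have $B(tv,w)=\ell(tvw^*)=B(v,tw)$, which gives (a).
A power of $t-a$ annihilates $\cM_a$, while its adjoint, a power of $t-\bar a$, is invertible on $\cM_{a'}$ when $a'\ne\bar a$.
This gives (b), and with it the last assertion.
For (c), take a Taylor polynomial of $h^{-1/2}$ at $a$ of sufficiently high order.
\end{proof}

The square root in (c) is the device of \cite[Proposition 3.8]{lyp}.
From now on, we use the same letter for a polynomial vector and for its class.

\subsection{Critical points of full rank}\label{sub:full}

\begin{proposition}\label{prop:full}
If $U$ has rank $K$, then $U$ is optimal.
\end{proposition}

\begin{proof}
See \ref{app:full}. It adapts the scalar argument of \cite{lyp} to matrices.
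\end{proof}

\subsection{Fully polarized critical points}\label{sub:polarized}

Now let $K=2$ and $r\ge2$, and suppose that $U$ has rank one.
Its columns may still be linearly independent over $\C$, so we cannot create a zero column by mixing the modes.

Divide a nonzero row of $U$ by the greatest common divisor of its entries.
This gives a row $q^\top=(q_1,\dots,q_r)$ with coprime entries.
By B\'ezout's identity, both rows of $U$ are polynomial multiples of it.
Hence
\[
U=gq^\top,\qquad \Gamma=h\,gg^*,\qquad h=\sum_jq_j\bar q_j,
\]
with $g\in\C[t]^2$ and $h>0$ on $\R$.
If $d=\max_j\deg q_j$, then $g$ has degree exactly $n-d$, by the choice of $\zeta$.

\begin{lemma}\label{lem:test}
For every $w\in\Pi_{n-d}^2$ we have $\ell(h\,ww^*)\ge0$.
If equality holds, then $\bar q_jw\in\ker B$ for all $j$.
\end{lemma}

\begin{proof}
For $j<k$, let $V_{jk}$ have $j$th column $\bar q_kw$, $k$th column $-\bar q_jw$, and zeros elsewhere.
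Then $V_{jk}U^*=(\bar q_k\bar q_j-\bar q_j\bar q_k)wg^*=0$, so $V_{jk}$ is neutral.
Since $\sum_{j<k}V_{jk}V_{jk}^*=(r-1)h\,ww^*$, Lemma~\ref{lem:conditions}(b) gives both claims.
\end{proof}

When $d>0$, the true signal has in general too high a degree to serve as a test vector $w$.
The mirror images of $g$ do have the right degree, and the next lemma shows that they are enough.
It is the only place where the condition $T_m\succeq0$ is used.

\begin{lemma}[Mirror images]\label{lem:mirror}
Suppose that $\|\cP(H)\|^2=\sum_i\alpha_iS_i(H)^2$ with $\alpha_0,\alpha_1,\alpha_2>0$, and that either $\alpha_3>0$ or $S_3(\Gamma)$ vanishes on $\R$.
Then
\begin{equation}\label{eq:kernel}
\bar q_j\,g_k\,e\in\ker B\qquad\text{for all }1\le j\le r,\quad k\in\{1,2\},\quad e\in\C^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Gamma_m=\Gamma(t_m)$ and
\[
\lambda_i=\sum_m\omega_m\,S_i(\Gamma_m-T_m)\,S_i(\Gamma_m),\qquad i=0,1,2,3 .
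\]
For $i\ge1$, the map $H\mapsto\sigma_iH\sigma_i$ preserves $S_0$ and $S_i$ and reverses the other two parameters.
The map $H\mapsto\bar H$ reverses only $S_3$.
The eight vectors $\sigma_ig$ and $\sigma_i\bar g$, $0\le i\le3$, therefore realize all sign changes $\varepsilon\in\{\pm1\}^3$ of $(S_1,S_2,S_3)$.
Call them $g_\varepsilon$.
They lie in $\Pi_{n-d}^2$, so Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:eight}
\ell(h\,g_\varepsilon g_\varepsilon^*)=\alpha_0\lambda_0+\varepsilon_1\alpha_1\lambda_1+\varepsilon_2\alpha_2\lambda_2+\varepsilon_3\alpha_3\lambda_3\ \ge\ 0 .
\end{equation}
For $\varepsilon=(1,1,1)$ the left side is $\ell(\Gamma)=0$.
Reversing one sign at a time shows that $\alpha_i\lambda_i\le0$ for $i=1,2,3$, and then $\alpha_0\lambda_0\ge0$.
If $\alpha_3=0$, then $\lambda_3=0$ by hypothesis.
In all cases,
\[
\lambda_0\ge0,\qquad\lambda_1,\lambda_2,\lambda_3\le0 .
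\]
On the other hand, $\det\Gamma_m=0$, and both $\Gamma_m$ and $T_m$ are positive semidefinite.
By \eqref{eq:lorentz},
\begin{equation}\label{eq:key}
\lambda_0-\lambda_1-\lambda_2-\lambda_3=\sum_m\omega_m[\Gamma_m-T_m,\Gamma_m]=-\sum_m\omega_m[T_m,\Gamma_m]\ \le\ 0 .
\end{equation}
Hence all $\lambda_i$ vanish, and equality holds in \eqref{eq:eight} for every $\varepsilon$.
By Lemma~\ref{lem:test}, $\bar q_j\sigma_ig\in\ker B$ for all $i$ and $j$.
The $\sigma_i$ span $\C^{2\times2}$ over $\C$, so \eqref{eq:kernel} follows.
\end{proof}

\begin{remark}
For noiseless data, $[T_m,\Gamma_m]$ is the value at $t_m$ of $2h\,|g_1X_2-g_2X_1|^2$.
The same cross relation underlies the right kernel Sylvester method of \cite{fucb} and the dual certificate of \cite{jh}.
\end{remark}

\begin{proposition}\label{prop:polarized}
Under the hypotheses of Lemma~\ref{lem:mirror}, $U$ is optimal.
\end{proposition}

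\begin{proof}
Choose $i$ and $k$ with $\deg q_i=d$ and $\deg g_k=n-d$.
By \eqref{eq:kernel}, Lemma~\ref{lem:module} applies to $G=\bar q_ig_kI_2$.
The submodule $\ker\beta$ contains $\bar q_jg_ke$ for all $j$ and $e$.
Since the $\bar q_j$ are coprime, it contains $g_k\,\C[t]^2$.

Let $w\in\C[t]^2$, and let $w'\in\Pi_{n-d}^2$ be its remainder modulo $g_k$.
Then
\[
\beta(hw,w)=\sum_j\beta(\bar q_jw,\bar q_jw)=\sum_jB(\bar q_jw',\bar q_jw')=\ell(h\,w'w'^*)\ge0
\]
by Lemma~\ref{lem:test}.
If equality holds, all $\bar q_jw$ lie in $\ker\beta$, and so does $w$ by coprimeness.

Now let $w\in\cM_a$.
If $a$ is not real, then $\beta(hw,w)=0$ by Lemma~\ref{lem:module}(b), so $w\in\ker\beta$.
If $a$ is real, then $h(a)>0$, and Lemma~\ref{lem:module}(c) gives $\beta(w,w)=\beta(h\rho w,\rho w)\ge0$.
Thus $B\succeq0$, and Lemma~\ref{lem:conditions}(c) concludes the proof.
\end{proof}

\subsection{General optimality result}

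\begin{theorem}[Two modes suffice]\label{thm:main}
Let $K=2$, let $N,M,P\ge1$ and the polarizers $b_p$ be arbitrary, and let the data be physical.
For every $r\ge2$, every second-order critical point of $F_r$ is optimal.
In particular, it is a global minimizer, and for noiseless data it fits all measurements exactly.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:conditions}(c) and Proposition~\ref{prop:full}, we may assume that $U=gq^\top$ has rank one and no zero column.
We distinguish cases according to the rank of the linear map $\cP$.

\emph{Rank four.}
Apply Lemma~\ref{lem:normal} to $\cQ=\|\cP(\cdot)\|^2$ and change basis.
All $\alpha_i$ are positive, so Proposition~\ref{prop:polarized} applies.

\emph{Rank three.}
The $b_p$ span $\C^2$, so $\ker\cP$ contains no nonzero semidefinite matrix.
By Lemma~\ref{lem:normal}, a change of basis gives the diagonal form with $\alpha_3=0$.
Then $\cP(\bar H)=\cP(H)$, so $u_1\mapsto\bar u_1$ is a real-linear symmetry of $F_r$.
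If $g_1\bar g_2-g_2\bar g_1\neq0$, the matrix $[\bar u_1,u_2,\dots,u_r]$ is a second-order critical point of rank two with the same loss as $U$, and Proposition~\ref{prop:full} applies to it.
Otherwise $S_3(\Gamma)$ vanishes on $\R$, and Proposition~\ref{prop:polarized} applies.

\emph{Rank at most two.}
Three pairwise nonproportional polarizers would give rank at least three.
After a change of basis, each $b_p$ therefore lies on a coordinate axis.
Then $F_r$ is the sum of two losses with $K=1$, one for each row of $U$.
Each row is a second-order critical point of its own loss, and it is zero or has rank one.
It is optimal by Lemma~\ref{lem:conditions}(c) or Proposition~\ref{prop:full}.
\end{proof}

\begin{remark}[Other acquisition schemes]
The proof uses only the form \eqref{eq:line} with positive weights.
The theorem therefore also covers irregular, missing or weighted frequencies.
The case of rank three includes purely linear polarizers, as in the three-measurement scheme of \cite{lrjn}.
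\end{remark}

\section{Solving PPR: gradient descent with two modes}\label{sec:solving}

We return to the variable $z$.
In this section $K=2$, $r\ge2$, and \eqref{eq:S} holds.
For example, one may take the four polarizers of \cite[Example 1]{fucb} and $M=2N-1$, which gives $8N-4$ deterministic measurements of $2N$ complex unknowns.

\subsection{Noiseless and noisy reconstruction}

\begin{corollary}\label{cor:noiseless}
Let the data be the noiseless measurements of a uniquely recoverable signal $X\ne0$.
The second-order critical points of $F_r$ are exactly the matrices $U=Xc^\top$ with $c\in\C^r$ and $\|c\|=1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:S}, they are the solutions of $UU^\herm=XX^\herm$ on $\T$.
Write $X=QR$, where $Q=\gcd(X_1,X_2)$ has degree $D$ and $R$ has coprime entries and degree exactly $n-D$.
Each column of $U$ is parallel to $R$ on $\T$.
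Hence $u_j=p_jR$, with polynomials $p_j$ of degree at most $D$ such that $\sum_j|p_j|^2=|Q|^2$ on $\T$.
All $D$ roots of $Q$ lie on $\T$, so the bound $|p_j|\le|Q|$ forces $p_j=c_jQ$.
The converse is clear.
\end{proof}

The extra mode thus introduces no new ambiguity, even when the components have common roots on the circle.

Now let $y=y^0+e$, where $y^0$ is noiseless and $e$ is arbitrary.
Replace each $y_m$ by its Euclidean projection $\hat y_m$ onto the closed convex cone $\{\cP(T):T\succeq0\}$.
This is a convex problem in four real unknowns per frequency, and the resulting data $\hat y$ are physical.

\begin{corollary}\label{cor:noisy}
For every $e$, all second-order critical points of $F_r$ with data $\hat y$ predict the same intensities $y^\star$, and $\|y^\star-y^0\|\le\|e\|$.
\end{corollary}

\begin{proof}
The intensity arrays of all multimode signals form a convex cone containing $y^0$.
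By Theorem~\ref{thm:main}, $y^\star$ is the point of this cone nearest to $\hat y$.
Projection onto a convex set does not increase the distance to a point of the set, so $\|y^\star-y^0\|\le\|\hat y-y^0\|\le\|e\|$.
\end{proof}

\subsection{Global convergence}

\begin{corollary}\label{cor:descent}
Let the data be physical.
For every $c>0$ there is $\mu_0>0$ with the following property.
For each $0<\mu<\mu_0$ and almost every $U^{(0)}$ with $F_r(U^{(0)})<c$, the iterates
\[
U^{(k+1)}=U^{(k)}-\mu\nabla F_r(U^{(k)})
\]
converge to a global minimizer of $F_r$.
\end{corollary}

\begin{proof}
By \eqref{eq:S}, the open set $\Omega=\{F_r<c\}$ is bounded.
Take a ball containing $U-\mu\nabla F_r(U)$ for all $U\in\Omega$ and $0\le\mu\le1$.
Let $\Lambda\ge1$ bound the norm of the Hessian on this ball, and put $\mu_0=1/\Lambda$.
For $\mu<\mu_0$, each step decreases $F_r$ by at least $\frac\mu2\|\nabla F_r\|^2$.
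The iteration therefore maps $\Omega$ to itself, and its Jacobian is invertible there.

For an analytic cost, a bounded sequence of gradient steps with this decrease converges to a single point \cite{ama}, which is then critical.
For a $C^1$ self-map with everywhere invertible Jacobian, the starting points that converge to a fixed point where the Jacobian has an eigenvalue of modulus greater than one form a null set \cite{lee}.
So for almost every $U^{(0)}$ the limit is a second-order critical point, and Theorem~\ref{thm:main} applies.
\end{proof}

With $r=2$, one iteration takes $O(M\log M+MP)$ operations, about twice the cost of a plain one-mode step.
By Corollaries~\ref{cor:noiseless} and~\ref{cor:descent}, no algebraic initialization is needed for convergence to the signal.

\section{Beyond two components}\label{sec:three}

One mode suffices for one component \cite{lyp} and two modes suffice for two, so one might expect $K$ modes to suffice for $K$ components.
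This is false already for $K=3$.

\begin{theorem}[Three components]\label{thm:three}
Let $K=3$, take any vectors $b_p\in\C^3$ and any $M$ satisfying \eqref{eq:S}, and let $3\le r\le N-1$.
There are physical data, equal to the exact intensities of a three-mode signal, for which $F_r$ has a spurious local minimizer.
\end{theorem}

\begin{proof}
See \ref{app:three}.
\end{proof}

The order $N$ is the right one.
If $r>3N$, the columns of $U$ are linearly dependent over $\C$.
A unitary mixing of the modes then creates a zero column, and Lemma~\ref{lem:conditions}(c) applies.

The two cases differ in a degree count.
For $K=2$, the polarization orthogonal to $g$ is $\sigma_3\bar g$, which has the same degree as $g$.
For $K=3$, the direction orthogonal to two modes is given by their cross product, whose degree can exceed $n$.
It is then not available as a test vector.

\section{Conclusion}\label{sec:conclusion}

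The least-squares landscape of PPR changes completely between one mode and two.
With one mode, the ambiguities of nearby signals persist as local minima.
With two, every second-order critical point solves the semidefinite relaxation, for all physical data and all polarizers.
Three components can require a number of modes proportional to the signal length.

Several questions remain.
Corollary~\ref{cor:descent} gives no convergence rate, and we have not measured the speed of the method numerically.
Proposition~\ref{prop:one} does not say whether spurious minima are typical for long Gaussian signals.
Finally, the data in Theorem~\ref{thm:three} come from three modes, and we do not know whether the same failure occurs for the data of a single mode with three components.

\appendix

\section{Proof of Proposition~\ref{prop:full}}\label{app:full}

We work in the variable $t$.
Choose $K$ columns of $U$ forming a matrix $G$ whose coefficient $G_n$ of $t^n$ is invertible.
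By Lemma~\ref{lem:conditions}(a), Lemma~\ref{lem:module} applies to $G$.

\paragraph{Directions of arbitrary degree}
Let $V=[v_1,\dots,v_K]$ be a square matrix polynomial of any degree with $GV^*+VG^*=0$.
We claim that
\begin{equation}\label{eq:anydegree}
\sum_j\beta(v_j,v_j)\ge0,\quad\text{with equality only if all }v_j\in\ker\beta .
\end{equation}
Suppose that $V$ has degree $s>n$, with leading coefficient $V_s$.
Then $G_nV_s^\herm+V_sG_n^\herm=0$, so $C=G_n^{-1}V_s$ is skew-Hermitian.
The matrix $V-t^{s-n}GC$ satisfies the same equation as $V$, has lower degree, and has the same columns in $\cM$.
We may thus assume that $\deg V\le n$.
Placing $V$ in the chosen columns and zeros in the others gives a neutral direction, and \eqref{eq:anydegree} follows from Lemma~\ref{lem:conditions}(b).

\paragraph{Real roots}
Let $a\in\R$ and $0\ne w\in\cM_a$.
Let $k\ge1$ be minimal such that $(t-a)^kw=G\theta$ for a polynomial vector $\theta$.
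By minimality, $\theta(a)\ne0$.
Apply Lemma~\ref{lem:module}(c) to $h=\theta^*\theta$, and put $V=\jmath\rho\,w\theta^*$.
Then $VG^*=\jmath\rho\,(t-a)^kww^*=-GV^*$.
The columns of $V$ are $\jmath\rho\bar\theta_jw$, so \eqref{eq:anydegree} gives
\[
0\le\beta(\rho^2\theta^*\theta\,w,w)=\beta(w,w).
\]

\paragraph{Nonreal roots}
Let $a\notin\R$, and let $v\in\cM_a$ and $w\in\cM_{\bar a}$ be nonzero.
Let $k$ be minimal such that both
\[
(t-a)^kv=G\eta\qquad\text{and}\qquad(t-\bar a)^kw=G\theta
\]
hold for polynomial vectors $\eta$ and $\theta$.
Then $\eta(a)\ne0$ or $\theta(\bar a)\ne0$, and by symmetry we may assume the latter.
For $c\in\C$, put $V=c\,v\theta^*-\bar c\,w\eta^*$.
Then
\[
VG^*=c\,(t-a)^kvw^*-\bar c\,(t-\bar a)^kwv^*=-GV^* .
\]
The columns of $V$ are $c\,\bar\theta_jv-\bar c\,\bar\eta_jw$.
By Lemma~\ref{lem:module}(b), the sum in \eqref{eq:anydegree} equals
\[
-2\real\Big(c^2\sum_j\beta(\bar\theta_jv,\bar\eta_jw)\Big).
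\]
It is nonnegative for both $c=1$ and $c=\jmath$, so it vanishes for $c=1$.
Hence $\bar\theta_jv-\bar\eta_jw\in\ker\beta$ for all $j$.
As $\ker\beta$ is a submodule, it contains the $\cM_a$-component $\bar\theta_jv$ of this vector.
For some $j$ we have $\bar\theta_j(a)\ne0$, and then $\bar\theta_j$ has a polynomial inverse on $\cM_a$.
Thus $v\in\ker\beta$, and $\beta(v,w)=0$.

Lemma~\ref{lem:module} now gives $B\succeq0$, so $U$ is optimal. \qed

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

We work in the variable $z\in\T$ and write $\phi[k]$ for the coefficient of $z^k$ in $\phi$.
As in the proof of \cite[Theorem 1.4]{bsvz}, we first choose the residual and then read off the data.
Here the data must in addition be physical.
We use the following consequence of compactness twice.
\begin{itemize}
\item[$(*)$] If $A\ge0$ and $C$ are continuous functions on a compact set, and $C>0$ wherever $A=0$, then $A+\gamma C>0$ for all sufficiently small $\gamma>0$.
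\end{itemize}

\paragraph{Choice of basis}
Define the positive definite operator $\cG$ on Hermitian $3\times3$ matrices by $\Tr(H\,\cG(H'))=\langle\cP(H),\cP(H')\rangle$.
The dual form $\cQ(R)=\Tr(R\,\cG^{-1}(R))$ becomes $R\mapsto\cQ(A^{-\herm}RA^{-1})$ under the change of basis $A$.
Apply Lemma~\ref{lem:normal} to its restriction to the upper left $2\times2$ block.
After a block diagonal change of basis, this restriction is diagonal in the Stokes parameters.
With $E_{ij}$ the matrix units and $R_0(z)=\frac12(z^nE_{21}+z^{-n}E_{12})$, it follows that
\begin{equation}\label{eq:orth}
\Tr\big((E_{11}+E_{22})\,\cG^{-1}(R_0(z))\big)=0\qquad(z\in\T),
\end{equation}
because $R_0(z)$ is a real combination of $\sigma_2$ and $\sigma_3$ in that block.

\paragraph{The point}
For parameters $0<\alpha,\varepsilon<1$, put
\[
u=\begin{bmatrix}\alpha z\\-\alpha^2\\-z^n\end{bmatrix},\qquad
w=\begin{bmatrix}\alpha^2z^2\\-\alpha z\\1\end{bmatrix},\qquad
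\xi=\begin{bmatrix}\alpha+z^{n+1}\\z+\alpha z^{n+2}\\\alpha(1-\alpha^2)z^2\end{bmatrix},
\]
and
\[
U=\big[\,u,\ w,\ (\varepsilon z)w,\ \dots,\ (\varepsilon z)^{r-2}w\,\big].
\]
Since $r\le n$, the matrix $U$ has degree at most $n$.
A direct computation gives $u\times w=-\alpha\xi$, which does not vanish on $\T$.
Hence $\xi^\top U=0$, and $\Gamma=UU^\herm$ has rank two on $\T$, with kernel spanned by $\overline{\xi(z)}$.

\paragraph{The data}
Let $R_1$ be the truncation of $\bar\xi\xi^\top$ to the powers $z^k$ with $|k|\le n$.
For $\delta,\gamma>0$, define
\[
T=\Gamma+\gamma\,\cG^{-1}(R_0-\delta R_1),\qquad y_m=\cP(T(z_m)).
\]
At $\alpha=0$ we have $\bar\xi\xi^\top=E_{11}+E_{22}+2R_0$.
By \eqref{eq:orth}, the function $\xi^\top\cG^{-1}(R_0-\delta R_1)\bar\xi$ therefore equals $2\cQ(R_0)>0$ at $\alpha=\delta=0$.
Fix $\alpha,\delta>0$ so small that it remains positive on $\T$.
Then fix $\varepsilon<\delta\alpha^2/r^2$.
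By $(*)$, $T\succ0$ on $\T$ for all small $\gamma>0$.

The matrix Fej\'er--Riesz theorem \cite{rosenblum} states that a positive semidefinite matrix trigonometric polynomial of degree at most $n$ equals $YY^\herm$ on $\T$, for a square matrix polynomial $Y$ of degree at most $n$.
So the data are the intensities of three modes, and $\min F_r=0$.
On the other hand, $F_r(U)>0$, since $\Gamma(z_m)$ is singular and $T(z_m)$ is not.

\paragraph{The increment of the loss}
Put $L=2n+2$ and $\tau(\phi)=\delta\phi[0]-\alpha^{-2}\real\phi[L]$.
Let $\Delta$ be a Hermitian matrix trigonometric polynomial of degree at most $n$.
The constant and leading coefficients of $\xi$ are $\alpha e_1$ and $\alpha e_2$, so $(\xi^\top\Delta\bar\xi)[L]=\alpha^2\Delta_{21}[n]$.
Since $M\ge2n+1$,
\[
\sum_m\big\langle\cP(\Gamma(z_m))-y_m,\ \cP(\Delta(z_m))\big\rangle
=\gamma\sum_m\Tr\big((\delta R_1-R_0)\Delta\big)(z_m)
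=\gamma M\,\tau(\xi^\top\Delta\bar\xi).
\]
Now take $\Delta=U'U'^\herm-\Gamma$ for an $r$-mode signal $U'$, and let $f=\xi^\top U'\in\C_{\le L}[z]^{1\times r}$.
Then $\xi^\top\Delta=fU'^\herm$ and $\xi^\top\Delta\bar\xi=ff^\herm$.
By \eqref{eq:S}, $\sum_m\|\cP(\Delta(z_m))\|^2$ is the square of a norm of $\Delta$.
Hence there is $c>0$, independent of $\gamma$ and $U'$, such that
\begin{equation}\label{eq:lower}
F_r(U')-F_r(U)\ \ge\ \mathcal E_{U'}(f):=\gamma M\,\tau(ff^\herm)+c\int_\T\|fU'^\herm\|^2 .
\end{equation}

\paragraph{Local minimality}
Regard $\mathcal E_{U'}$ as a quadratic form on the whole space $\C_{\le L}[z]^{1\times r}$, and let $\|f\|$ be the Euclidean norm of the coefficients.
Suppose that $f=(f_u,f_0,\dots,f_{r-2})\ne0$ satisfies $fU^\herm=0$ on $\T$.
As $u$ and $w$ are pointwise independent,
\[
f_u=0,\qquad\sum_{i=0}^{r-2}\varepsilon^iz^{-i}f_i=0 .
\]
The coefficient of $z^{-j}$ in the second identity gives
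\[
f_j[0]=-\sum_{i>j}\varepsilon^{i-j}f_i[i-j],\qquad\text{so}\qquad|f_j[0]|\le r\varepsilon\|f\| .
\]
Therefore $|(ff^\herm)[L]|=|\sum_jf_j[L]\overline{f_j[0]}|\le r^2\varepsilon\|f\|^2$, and
\[
\tau(ff^\herm)\ge(\delta-\alpha^{-2}r^2\varepsilon)\|f\|^2>0 .
\]
By $(*)$, applied on the unit sphere, $\mathcal E_U$ is positive definite for all small $\gamma>0$.
Fix such a $\gamma$ for which also $T\succ0$.
By continuity, $\mathcal E_{U'}$ is positive definite for all $U'$ near $U$.
By \eqref{eq:lower}, $U$ is a local minimizer. \qed

\begin{remark}[Physical data are needed in Theorem~\ref{thm:main}]
The same construction gives a counterpart of the examples in \cite{bsvz}.
Let $K=r=2$ and $N\ge2$, and assume \eqref{eq:S}.
Take $U=\left[\begin{smallmatrix}1&\varepsilon z\\0&0\end{smallmatrix}\right]$, $\xi=e_2$, $L=n$, and $T=\Gamma-\gamma(\frac14-\real z^n)\,\cG^{-1}(E_{22})$.
Then \eqref{eq:lower} holds with $\tau(\phi)=\frac14\phi[0]-\real\phi[n]$, and the last step shows that $U$ is a local minimizer for small $\varepsilon$ and then small $\gamma$.
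Since $\tau(|1+z^n|^2)<0$, the diagonal matrix with entries $\sqrt{1+\varepsilon^2}$ and $s(1+z^n)$ has a smaller loss for small $s>0$.
Thus Theorem~\ref{thm:main} does not extend to arbitrary data.
\end{remark}

\begin{thebibliography}{99}

\bibitem{raz} O.~Raz, N.~Dudovich, B.~Nadler, Vectorial phase retrieval of 1-D signals, IEEE Transactions on Signal Processing 61 (2013) 1632--1643.

\bibitem{jh} K.~Jaganathan, B.~Hassibi, Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation, IEEE Transactions on Signal Processing 67 (2019) 2937--2946.

\bibitem{fucb} J.~Flamant, K.~Usevich, M.~Clausel, D.~Brie, Polarimetric phase retrieval: uniqueness and algorithms, arXiv:2206.12868 (2022).

\bibitem{ufcb} K.~Usevich, J.~Flamant, M.~Clausel, D.~Brie, On factorization of rank-one auto-correlation matrix polynomials, arXiv:2308.15106 (2023).

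\bibitem{cls} E.~J. Cand\`es, X.~Li, M.~Soltanolkotabi, Phase retrieval via Wirtinger flow: theory and algorithms, IEEE Transactions on Information Theory 61 (2015) 1985--2007.

\bibitem{tm} P.~Thibault, A.~Menzel, Reconstructing state mixtures from diffraction measurements, Nature 494 (2013) 68--71.

\bibitem{bm} S.~Burer, R.~D.~C. Monteiro, A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization, Mathematical Programming 95 (2003) 329--357.

\bibitem{bvb} N.~Boumal, V.~Voroninski, A.~S. Bandeira, Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs, Communications on Pure and Applied Mathematics 73 (2020) 581--608.

\bibitem{sqw} J.~Sun, Q.~Qu, J.~Wright, A geometric analysis of phase retrieval, Foundations of Computational Mathematics 18 (2018) 1131--1198.

\bibitem{mcrae} A.~D. McRae, Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization, IEEE Transactions on Information Theory (2026), arXiv:2505.02636.

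\bibitem{cjwx} J.-F. Cai, Z.~Jin, T.~Wu, R.~Xia, Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns, arXiv:2609.30825 (2026).

\bibitem{lyp} B.~Legat, C.~Yuan, P.~A. Parrilo, Low-rank univariate sum of squares has no spurious local minima, SIAM Journal on Optimization 33 (2023), arXiv:2205.11466.

\bibitem{bsvz} G.~Blekherman, R.~Sinn, M.~Velasco, S.~Zhang, Spurious local minima in nonconvex sum-of-squares optimization, arXiv:2411.02208 (version of August 2026).

\bibitem{go} J.~J. Gil, R.~Ossikovski, Polarized Light and the Mueller Matrix Approach, CRC Press, 2016.

\bibitem{lrjn} B.~Leshem, O.~Raz, A.~Jaffe, B.~Nadler, The discrete sign problem: uniqueness, recovery algorithms and phase retrieval applications, arXiv:1604.06933 (2016).

\bibitem{ama} P.-A. Absil, R.~Mahony, B.~Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM Journal on Optimization 16 (2005) 531--547.

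\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, B.~Recht, First-order methods almost always avoid strict saddle points, Mathematical Programming 176 (2019) 311--337.

\bibitem{rosenblum} M.~Rosenblum, Vectorial Toeplitz operators and the Fej\'er--Riesz theorem, Journal of Mathematical Analysis and Applications 23 (1968) 139--147.

\end{thebibliography}
\end{document}
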